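# The Limiting Path of Backward Elimination on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the limiting behavior of backward elimination, run one variable at a time with the partial-F test, when the number of variables is a fixed fraction $\kappa<1$ of the number $n$ of observations. The design has independent standard normal entries, the noise is normal, and the true coefficients are bounded multiples of $n^{-1/2}$ with a limiting distribution. In the limit, each fitted coefficient follows a Gaussian process until it meets a deterministic boundary, where it is deleted. The covariance and the boundary satisfy two coupled equations, and we prove that these have exactly one solution. This gives exact limits, along the whole path, for the residual sum of squares, the composition of the selected model, and the in-sample and out-of-sample losses. It also shows that in this setting $C_p$ and generalized cross-validation are strictly optimistic at every interior point of the path.

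**Keywords:** Linear regression; backward elimination; competition bias; proportional asymptotics; free boundary

## 1 Introduction

Backward elimination is one of the oldest ways of simplifying a linear model. One fits all candidate variables by ordinary least squares (OLS), deletes the least significant, refits, and repeats. The procedure is easy to run but hard to analyze. Each deletion changes every remaining coefficient, and the order of deletion depends on the same noise as the fit.

Wang and Witten (1999) argue that the performance of a selection procedure is governed by the distribution of the effects of the variables. Their method, pace regression, exploits this distribution in an orthogonal decomposition of the model. Its theory treats the decomposition as given, while its implementation obtains the decomposition by backward elimination. This leaves a basic question open. If the distribution of the true coefficients is known, what does backward elimination produce?

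We answer this for independent Gaussian designs with proportionally many variables, fewer variables than observations, and coefficients on the scale of their standard errors. A typical coefficient follows a Gaussian process whose variance is the current prediction error of the model. It is set to zero on reaching a moving boundary. The deletions in turn determine the covariance of the process.

The main difficulty is to prove that this circular description has only one solution. Without uniqueness, the limit could be random or could depend on the subsequence. The deletion rule is discontinuous, the boundary is unknown, and no Markov property is available. We compare two solutions through an energy inequality in which the least squares structure makes the feedback telescope.

Section 2 describes the setting and earlier work, and Section 3 states the main theorem. Section 4 derives the limiting equations, Section 5 studies their solutions, and Section 6 proves uniqueness. Section 7 applies the result to selection criteria and pace regression. Section 8 discusses its scope.

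## 2 Issues in backward elimination

### 2.1 The model and the procedure

We observe

$$y=X\beta^*+\epsilon \tag{1}$$

under three assumptions.

- **(C1)** The $n\times k$ matrix $X$ has independent $N(0,1)$ entries, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.
- **(C2)** $k/n\to\kappa\in(0,1)$.
- **(C3)** The numbers $b_j=\sqrt n\,\beta_j^*$ are deterministic, satisfy $|b_j|\le b_{\max}$, and have empirical distribution converging to $G$.

Redundant variables correspond to an atom of $G$ at zero.

Each step deletes the variable with the smallest partial-F statistic, that is, the one whose removal raises the residual sum of squares least. For $u\in[0,1]$, let $\hat\beta(u)$ be the OLS estimate after $\lfloor ku\rfloor$ steps, padded with zeros, and let $\mathrm{RSS}(u)$ be its residual sum of squares. Put $x_j(u)=\sqrt n\,\hat\beta_j(u)$, and put $T_j=i/k$ if variable $j$ is deleted at step $i$.

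### 2.2 Competition bias

The in-sample, or x-fixed, loss is $\|X(\hat\beta-\beta^*)\|^2/n$. The out-of-sample, or x-random, loss is $\|\hat\beta-\beta^*\|^2$. Criteria such as $C_p$ (Mallows, 1973) and generalized cross-validation (Craven and Wahba, 1979) assess these losses for a model chosen in advance. Choosing the model from the data introduces what Miller (1990) calls competition bias. For orthogonal designs, selection reduces to sorting independent statistics and the bias can be computed (Tibshirani, 2015; Tian et al., 2019). Under (C2), refitting changes the statistics by amounts of order one, so that reduction fails.

### 2.3 Asymptotics

Couvreur and Bresler (2000) show that backward elimination finds the correct subset when the noise is sufficiently small. For forward methods on random designs, Fletcher and Rangan (2012) and Joseph (2013) study support recovery, and Su (2018) locates the first false selection.

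Exact proportional limits are known for convex estimators such as the lasso (Bayati and Montanari, 2012) and robust regression (El Karoui et al., 2013). Gaussian processes with self-consistent covariances describe first-order algorithms (Celentano et al., 2021; Gerbelot et al., 2024). Those results concern regular flows or a fixed number of iterations, whereas backward elimination makes order $n$ discontinuous decisions. We know of no earlier exact limit for it in this regime.

Finding a boundary with a prescribed hitting-time distribution is the inverse first-passage problem (Anulova, 1980). Uniqueness is known when the process is a given diffusion (Chen et al., 2011; Ekström and Janson, 2016). Here the process itself is unknown.

### 2.4 Remarks

Several of our tools have well-known origins. Section 4 uses a form of the leave-one-predictor-out method of El Karoui et al. (2013). Section 6 builds on the reflection inequality of Tanaka (1979), with an energy of the kind used by Mielke and Theil (2004). Appendix A adapts the directional monotonicity argument for obstacle problems (Caffarelli et al., 2004).

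We also use the following Gaussian facts (Bogachev, 1998; Vershynin, 2018). For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

- Suppose a continuous centered Gaussian process satisfies $\|Z_v-Z_u\|\le S|v-u|^\alpha$ on an interval of length $\delta$. Then its oscillation there exceeds $C_\alpha\lambda S\delta^\alpha$ with probability at most $2e^{-\lambda^2}$.
- Gaussian measures are log-concave.
- If $U$ is centered and jointly Gaussian with $Z$, shifting $Z$ by $\operatorname{Cov}(Z,U)$ amounts to reweighting by $e^{U-\|U\|^2/2}$. A symmetric event therefore retains at least a fraction $e^{-\|U\|^2/2}$ of its probability when shifted.

Unless stated otherwise we work on $[0,\bar u]$ with $\bar u<1$ fixed. Positive constants $c,C$ may depend on $\bar u$, the model parameters, and the solutions under study.

## 3 The limiting path

**Definition 3.1** *Let $(Z_u)_{0\le u<1}$ be a continuous centered Gaussian process with covariance $K$, let $b\sim G$ be independent of it, and let $h:[0,1)\to[0,\infty)$ be upper semicontinuous. Put*

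$$Y_u=b+Z_u,\qquad T=\inf\{u:|Y_u|\le h(u)\},\qquad x_u=Y_u1\{T>u\}.$$

*The pair $(K,h)$ is an* elimination law *if, for all $u,v\in[0,1)$,*

$$K(u,v)=\sigma^2+\kappa E[(x_u-b)(x_v-b)], \tag{2}$$

$$P(T\le u)=u. \tag{3}$$

By (2), $K-\sigma^2$ is a covariance. We may therefore write $Z_u=\xi+Z'_u$, where $\xi\sim N(0,\sigma^2)$ is independent of $(b,Z')$. Define

$$m(u)=\kappa(1-u),\qquad \rho(u)=\sigma^2(1-\kappa)+\kappa\int_0^u(1-m(v))h(v)^2\,dv. \tag{4}$$

**Theorem 3.1** *Assume (C1)–(C3). There is exactly one elimination law, and its boundary $h$ is continuous. For any $u_1,\dots,u_l\in[0,1)$, the empirical distribution of $(b_j,T_j,x_j(u_1),\dots,x_j(u_l))$ converges weakly, in probability, to the law of $(b,T,x_{u_1},\dots,x_{u_l})$. Moreover, uniformly in $u\in[0,1)$ and in probability,*

$$\begin{aligned}
\mathrm{RSS}(u)/n&\to\rho(u),\\
\|\hat\beta(u)-\beta^*\|^2&\to K(u,u)-\sigma^2,\\
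\|X(\hat\beta(u)-\beta^*)\|^2/n&\to\rho(u)-\sigma^2+2\kappa E[\xi x_u].
\end{aligned}\tag{5}$$

*These three limits extend continuously to $u=1$.*

The proof is completed in Section 6.3. Uniform convergence allows (5) to be evaluated at any data-dependent stopping point. In particular, we have

**Corollary 3.1.1** *Choose the model on the path that minimizes $\mathrm{RSS}/\sigma^2$ plus $\tau$ times the number of variables. If $\rho/\sigma^2+\tau m$ has a unique minimizer $u^*$ on $[0,1]$, then the fraction of deleted variables converges in probability to $u^*$, and both losses converge to their limits (5) at $u^*$.*

## 4 Protected variables

### 4.1 An exact Gaussian representation

Fix a set $I$ of $q$ variables. The *protected run* is backward elimination with the members of $I$ exempt from deletion. It coincides with the ordinary run until that run first deletes a member of $I$.

The decisions of the protected run, and its coefficients outside $I$, are those of backward elimination on the data projected orthogonally to $X_I$. They are therefore measurable with respect to the $\sigma$-field $\mathcal G_I$ generated by $X_I$ and the projections of $\epsilon$ and of the other columns. Put

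$$\xi_j=X_j'\epsilon/\sqrt n,\qquad K_n(u,v)=\sigma^2+\langle\hat\beta(u)-\beta^*,\hat\beta(v)-\beta^*\rangle.$$

Define $K^I$ in the same way from the protected run, using only coordinates outside $I$.

**Lemma 4.1** *Let $\Sigma_I=X_I'X_I/n$. In the protected run, $x_I(u)=b_I+\Sigma_I^{-1}(\xi_I+Z'_I(u))$. Given $\mathcal G_I$, the terms $\xi_I$ and $Z'_I$ are independent and centered Gaussian, with covariances $\sigma^2\Sigma_I$ and $(K^I(u,v)-\sigma^2)\Sigma_I$.*

*Proof.* The normal equations give the formula with $Z'_I(u)=-X_I'X_{I^c}(\hat\beta(u)-\beta^*)_{I^c}/\sqrt n$. Given $\mathcal G_I$, the vectors $X_I'\epsilon/\sigma$ and $X_I'X_l$, $l\notin I$, are independent $N(0,X_I'X_I)$. □

Outside an event of exponentially small probability, the eigenvalues of $X'X/n$ lie in $[c,C]$ and $\|y\|^2\le Cn$. The projected data then satisfy the same bounds, which is a $\mathcal G_I$-measurable condition. In either run, the squared scaled coefficients sum to at most $Cn$. Hence each deletion before $\bar u$ raises RSS by at most $C$. Because the models are nested, for $u\le v\le\bar u$,

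$$\|\hat\beta(v)-\hat\beta(u)\|^2\le C\,\frac{\mathrm{RSS}(v)-\mathrm{RSS}(u)}n\le C(v-u+1/k). \tag{6}$$

**Lemma 4.2** *Deleting $j$ at time $u$ would raise RSS by $(1-m(u)+o_P(1))x_j(u)^2$, uniformly over $u$ and the variables then present.*

*Proof.* Let $S$ be the current set and $\Omega=(X_S'X_S)^{-1}$. The increase is $x_j^2/(n\Omega_{jj})$. Block inversion gives
$$\|X_j\|^2\Omega_{jj}=1+g'\Omega_{-j}g,\qquad g=X_{S\setminus j}'X_j/\|X_j\|,$$
where $\Omega_{-j}$ omits row and column $j$. In the run protecting $j$, both $S$ and $\Omega_{-j}$ are $\mathcal G_{\{j\}}$-measurable, while $g$ is conditionally standard normal. The eigenvalues of $\Omega_{-j}$ are at most $C/n$. Bernstein's inequality and a union bound over variables and steps give $n\Omega_{jj}=1+\operatorname{tr}\Omega+o_P(1)$. Summing over $j\in S$ yields $1+\operatorname{tr}\Omega=(1-|S|/n)^{-1}+o_P(1)$. □

### 4.2 Passing to the limit

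Let $Y_j$ be the path $x_j$ frozen at its last value before deletion. Interpolate paths linearly between steps, and kernels correspondingly. Let $\nu_n$ be the empirical law of $(b_j,\xi_j,T_j,Y_j)$, and let $\mathcal C_n$ be the set of points $(T_j,|Y_j(T_j)|)$. Paths and kernels carry the locally uniform topology on $[0,1)$, and closed sets carry the Fell topology.

**Theorem 4.1** *The sequence $(K_n,\nu_n,\mathcal C_n)$ is tight. For any limit $(K,\nu,\mathcal C)$, put $h(u)=\max\{y:(u,y)\in\mathcal C\}$. Almost surely $(K,h)$ is an elimination law and $\nu$ is the law of $(b,\xi,T,Y_{\cdot\wedge T})$.*

*Proof.* Lemma 4.1 with $q=1$, (6), and the oscillation bound control all moments of the Hölder-$1/3$ norm of each $Y_j$ on $[0,\bar u]$, outside the exceptional event above. This gives tightness and uniform integrability. It also gives $\max_{j,u}|x_j(u)|=O_P(\sqrt{\log n})$, so $K_n-K^I=o_P(1)$ while all of $I$ is present.

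The function $h$ is locally bounded and upper semicontinuous. Under $\nu$, equations (2) and (3) hold. By Lemma 4.2 and the definition of $\mathcal C$, $\nu$-almost every path satisfies
$$|Y_u|\ge h(u)\ \text{ for all }u<T,\qquad |Y_T|\le h(T).$$
Let $P_K$ be the law of $(b,\xi,Y)$ built from $K$ as in Section 3. We compare $\nu$ with $P_K$.

*Upper bound.* Fix $u$. Let $F$ be a bounded Lipschitz function of $(b,\xi,Y|_{[0,u]})$ with positive infimum, and put $\bar F_K(b)=E_K[F\mid b]$. For continuous $g\ge0$, consider
$$\Xi_n=\frac1k\sum_j\frac{g(b_j)F(b_j,\xi_j,Y_j)}{\bar F_{K_n}(b_j)}1\{T_j>u\}.$$
Expand $E\Xi_n^q$. Repeated indices contribute $o(1)$. In a term with distinct indices $I$, the indicators allow us to substitute the protected run. We may also replace $K_n$ by $K^I$, since $K\mapsto\bar F_K$ is uniformly continuous on bounded kernels with the increment bound supplied by (6). Now drop the indicators and condition on $\mathcal G_I$. Since $\Sigma_I$ tends to the identity, Lemma 4.1 bounds the term by $\prod_{j\in I}g(b_j)+o(1)$.

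Thus $\limsup E\Xi_n^q\le(\int g\,dG)^q$ for every $q$, and the limit of $\Xi_n$ is almost surely at most $\int g\,dG$. This holds simultaneously for countable dense families of $F$, $g$ and $u$, and hence for all continuous $g\ge0$. Choosing $g=\bar F_K$ gives

$$\nu(\,\cdot\,;T>u)\le P_K\quad\text{as measures on }(b,\xi,Y|_{[0,u]}). \tag{7}$$

The left side is supported on $\{|Y|\ge h\text{ on }[0,u]\}$. We claim this event differs from $A_u=\{|Y|>h\text{ on }[0,u]\}$ by a $P_K$-null set.

By (6) and Lemma 4.2, $\|Z_v-Z_r\|^2\le C(v-r)\max_{[r,v]}h^2$. Partition $[0,u]$ into equal cells. With probability tending to one as the mesh shrinks, the oscillation on every cell is at most half the maximum of $h$ there. Hence a path with $|Y|\ge h$ almost surely keeps its sign. Each of $\min_{[0,u]}(\pm Y-h)$ has a continuous distribution because of the independent summand $\xi$. This proves the claim.

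*Lower bound.* Take a grid $0=u_0<\dots<u_l=u$ and $\theta>0$. Let $E_i$ be the event that $|Y_{u_j}|>\theta+\max_{[u_j,u_{j+1}]}h$ for all $j<i$, and put
$$d_i=P_K(E_i)-\nu(E_i,T>u_i).$$
Then $d_0=0$. The event $E_{i+1}\subset E_i$ is determined by time $u_i$, so (7) gives
$$d_{i+1}\le d_i+\nu(E_{i+1},\,u_i<T\le u_{i+1}).$$
The events in the last term are disjoint, and on each the path moves by more than $\theta$ within one cell. Thus $d_l\to0$ as the mesh shrinks. Letting $\theta\downarrow0$ gives $\nu(T>u)\ge P_K(A_u)$.

Together the bounds give $\nu(\,\cdot\,;T>u)=P_K(\,\cdot\,;A_u)$ for every $u$. This identifies $\nu$ and transfers (2) and (3) to the Gaussian process. □

## 5 The structure of an elimination law

Theorem 4.1 proves existence. We now take an arbitrary elimination law. Definition 3.1 is unchanged when $G$ is symmetrized, so in studying $(K,h)$ we may assume that $G$ is symmetric. Write $\omega(r)=\sqrt{r\log(e+1/r)}$.

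### 5.1 The size of the boundary

**Lemma 5.1** *Let $u<v$, $\delta=v-u$, and $H=\max_{[u,v]}h$. Then*
$$\|Z_v-Z_u\|\le CH\sqrt\delta,\qquad h(v)\ge h(u)-CH\omega(\delta),\qquad cu\le h(u)\le Cu.$$

*Proof.* Equation (2) gives

$$\|Z_v-Z_u\|^2=\kappa E[(Z_v-Z_u)^2;T>v]+\kappa E[Y_u^2;u<T\le v]. \tag{8}$$

The first term on the right is at most $\kappa$ times the left side. The second is at most $C\delta^{2/3}$. So $Z$ has a finite Hölder-$1/3$ constant $S$ in $L^2$ on $[u,v]$.

On the event in the second term, $|Y_u|$ is at most $H$ plus the oscillation. Applying (8) to a subinterval of length $\delta'$ therefore bounds its increment by $CH\delta'^{1/2}+CS\delta'^{1/3+1/4}$. For small $\delta$ this gives $S\le CH\delta^{1/6}$, which is the first claim. Subdivision handles larger $\delta$.

With probability at least $1-\delta/8$, the oscillation is at most $CH\omega(\delta)$. The event $T\in(u+\delta/2,u+3\delta/4]$ has probability $\delta/4$. Some $u_1$ in that interval therefore has $h(u_1)\ge h(u)-CH\omega(\delta)$. Repeat on $[u_1,v]$, and so on. The losses sum to at most $CH\omega(\delta)$, and upper semicontinuity at $v$ gives the second claim.

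Since $P(|Y_u|\le h(u))\le u$, we have $h(u)\le Cu$. Conditioning on $(b,Z')$ and using the oscillation bound gives $u=P(T\le u)\le C\max_{[0,u]}h$. The second claim, applied from a maximizer, gives $h(v)\ge H/2$ whenever $\delta$ is below a constant. These facts give $h(u)\ge cu$ for small $u$, and then up to $\bar u$ in finitely many steps. □

For any function, $h(u)>\limsup_{r\uparrow u}h(r)$ at only countably many points. Since $T$ is uniform, $|Y_T|=h(T)$ almost surely.

### 5.2 A Brownian clock

Let $\Pi$ be orthogonal projection in $L^2$ onto the centered Gaussian variables spanned by $Z$.

**Lemma 5.2** *The Gaussian process $M_u=Z_u-\kappa\Pi x_u$ has variance $\rho(u)$, and its increments are independent of $b$ and of the past of $Z$. In the notation of Lemma 5.1,*
$$\Big\|Z_v-Z_u-\frac{M_v-M_u}{1-m(u)}\Big\|\le CH\sqrt\delta\,\omega(\delta).$$

*Proof.* For $r\le u$ we have $(x_r-b)x_u=Z_rx_u$. Hence (2) gives $E[Z_rM_u]=\sigma^2-\kappa E[(x_r-b)b]$, which does not depend on $u$. Also, $M_u$ lies in the span of the past of $Z$. This proves the independence.

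Write $\Delta$ for increments over $[u,v]$, and let $R=\Delta Z-\Delta M/(1-m(u))$. We have
$$\Delta x=\Delta Z\,1\{T>u\}-Y_v1\{u<T\le v\},\qquad \kappa\Pi(\Delta M\,1\{T>u\})=m(u)\Delta M.$$
Substitution gives $R=\kappa\Pi(R1\{T>u\})-\kappa\Pi(Y_v1\{u<T\le v\})$. A standard normal $U$ satisfies $E[|U|;A]\le C\sqrt\delta\,\omega(\delta)$ when $P(A)=\delta$. Bounding $|Y_v|$ by $H$ plus the oscillation, and using Hölder's inequality for the latter, proves the bound on $R$.

Substituting into (8) now yields
$$\frac{\|\Delta M\|^2}{1-m(u)}=\kappa\int_u^vh^2+O(\delta^{5/4}).$$
Finally, $M_0=(1-\kappa)Z_0$ and $K(0,0)=\sigma^2/(1-\kappa)$. Summing over fine partitions gives (4). □

Introduce the clock $t=\kappa\int_0^uh^2/(1-m)$, which is of order $u^3$. Until Section 6.3, and in Appendix A, we index $Y,Z,M,x,T,h,m$ by $t$. Put $w(t)=t^{1/3}$. An interval of length $\delta$ becomes one of length of order $H^2\delta$, so the two lemmas give

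$$cw\le h\le Cw,\qquad h(t+r)\ge h(t)-C\omega(r),\qquad T\text{ has density }f=\frac{1-m}{\kappa h^2}, \tag{9}$$

$$Z_t=M_t+\kappa\Pi x_t,\qquad M_t=\sigma\sqrt{1-\kappa}\,z+\int_0^t(1-m)\,dB, \tag{10}$$

$$Z_{t+r}-Z_t=B_{t+r}-B_t+R(t,r),\qquad \|R(t,r)\|\le\frac{C\sqrt r\,\omega(r)}{w(t+r)}. \tag{11}$$

Here $z$ is standard normal, and $B$ is a Brownian motion in the filtration of $(b,Z)$.

### 5.3 Positivity and regularity

**Lemma 5.3** *Let $U$ be centered, jointly Gaussian with $Z$, and independent of $b$. If $E[UZ_r]\ge0$ for all $r\le t$, then $\kappa E[Ux_t]\ge m(t)E[UZ_t]$. The inequality is strict if $t>0$ and all these covariances are positive. Consequently*
$$\varphi_t:=E[zZ_t]\ge\sigma\sqrt{1-\kappa},\qquad E[M_tZ_r]>0\quad(r\le t).$$

*Proof.* Condition on $b$ and the Gaussian complement of $U$. As $U$ increases, the path passes from surviving on the negative side, to being deleted, to surviving on the positive side. So $x_t$ has slope $E[UZ_t]/\|U\|^2$ where it survives, and its jumps are upward. With positive covariances there are two jumps, each at least $h(t)$. Gaussian integration by parts proves the inequality.

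By (10), $\varphi_t=\sigma\sqrt{1-\kappa}+\kappa E[zx_t]$. The inequality rules out a first zero of this continuous function, and then gives its lower bound. The same argument applies to $E[M_tZ_t]$, since $E[M_tZ_r]=E[M_rZ_r]$ for $r\le t$. □

We also need to know that the boundary rises more slowly than Brownian motion moves.

**Theorem 5.1** *There is $s_0>0$ such that, within the range of times considered,*
$$h(t+s)-h(t)\le\frac{\sqrt s}{\log^2(1/s)}\qquad\text{for }0<s\le\min(s_0,t^{3/2}).$$

*Proof.* See Appendix A.

Together with (9), this shows that $h$ is continuous.

## 6 Uniqueness

### 6.1 Comparing two solutions

Take two elimination laws, marking the second by tildes, each in its own clock. Work on $[0,\bar t]$, where $\bar t$ is the first time either reaches $\bar u$.

Construct both from the same $(b,z,B)$. If $Z$ and $\tilde Z$ have components independent of $(z,B)$, take these to be independent of each other. Then $B$ remains a Brownian motion in the joint filtration $\mathcal F_t$. Equation (10) continues to hold with $\Pi$ the projection onto the joint Gaussian space.

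Let $S_t=\{Y_r>h(r)\text{ for all }r\le t\}$ and $D=Y-\tilde Y$. The event $\{T>t\}$ is the disjoint union of $S_t$ and its mirror image. Hence, for every $U$ in the Gaussian space,

$$D_t=M_t-\tilde M_t+2\kappa\Pi(Y_t1_{S_t}-\tilde Y_t1_{\tilde S_t}),\qquad E[U^2;S_t]\le\tfrac12\|U\|^2. \tag{12}$$

Write $U[\zeta]=U+(\zeta-z)E[Uz]$ for $U$ with $z$ replaced by $\zeta$, and put $Y_t[\zeta]=b+Z_t[\zeta]$. Let $p$ be the standard normal density. By Lemma 5.3, $S_t=\{z>a_t\}$, where
$$a_t=\max_{r\le t}\frac{h(r)-Y_r[0]}{\varphi_r}$$
is continuous, nondecreasing, and independent of $z$. It satisfies

$$Y_t[a_t]\ge h(t),\ \text{ with equality on the support of }da;\qquad E[p(a_t)\,da_t]=\tfrac12f(t)\,dt. \tag{13}$$

Put $\delta_t=a_t-\tilde a_t$, and let $J_t$ be the interval between the two thresholds. We measure disagreement by
$$g_t=|\delta_t|\int_{J_t}p,\qquad \Gamma(t)=Eg_t,\qquad \mathcal E(t)=\max_{r\le t}w(r)\Gamma(r).$$
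Since $(\int_J\sqrt p)^2\le g$, integrating over $z$ and applying Cauchy–Schwarz gives

$$E\big[|UV|\,|1_S-1_{\tilde S}|\big]\le\sqrt\Gamma\,\Big\|1\{\delta\ne0\}\sup_{\zeta\in J}|U[\zeta]V[\zeta]|\sqrt{p(\zeta)}\Big\|. \tag{14}$$

In particular, $|m-\tilde m|^2\le C\Gamma$.

Suppose, for a contradiction, that $\mathcal E$ is not identically zero. Let $t_0<\bar t$ be its last zero.

**Lemma 6.1** *We have $\Gamma\le Cw^2$ and $\|D_t\|\le Cw(t)^2$. Also $D_t=0$ for $t\le t_0$, and $\|D_t\|^2=o(\mathcal E(t))$ as $t\downarrow t_0$.*

*Proof.* Take the inner product of (12) with $D_t$, and write the difference inside $\Pi$ as $D1_S+\tilde Y(1_S-1_{\tilde S})$. By (10) and (14),
$$\|D_t\|^2\le C\int_0^t\Gamma+C\Theta(t)^2\Gamma(t),\qquad \Theta(t)=\Big\|1\{\delta_t\ne0\}\sup_{J_t}|\tilde Y_t[\zeta]|\Big\|_{L^4}.$$
The initial threshold $a_0=\tilde a_0$ is bounded, and
$$a_t-a_0\le Cw(t)+C\max_{r\le t}|(Z_r-Z_0)[a_0]|.$$
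The same holds for $\tilde a$. Hence $\|\delta_t\|_{L^4}$ and $\Theta(t)$ are at most $Cw(t)$. This proves everything except the last claim when $t_0>0$.

For that case it suffices that $P(\delta_t\ne0)\to0$ as $t\downarrow t_0$. This holds if (13) is almost surely strict at $t_0$ for both solutions. Equality would imply, by Theorem 5.1, that $(Z_r-Z_{t_0})[a_{t_0}]\ge-\sqrt{t_0-r}$ for all $r$ just below $t_0$. Along $r=t_0-2^{-i}$, the remainder in (11) is almost surely $o(\sqrt{t_0-r})$, locally uniformly in $\zeta$. Along the same sequence, $\liminf(B_r-B_{t_0})/\sqrt{t_0-r}=-\infty$. So equality has probability zero. □

### 6.2 The energy inequality

Put $\mathcal I(t)=\int_0^t\mathcal E\,w^{-2}$. Note that $w^{-2}$ is integrable.

**Lemma 6.2** *If $t$ is close enough to $t_0$, $\Lambda$ is large enough, and $\mathcal E(t)\le\Lambda^{-12}$, then*

$$\mathcal E(t)\le C\Lambda^2\sqrt{\log\Lambda}\;\mathcal I(t)+Ce^{-c\Lambda^2}. \tag{15}$$

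*Proof.* Call a quantity *negligible* if it is $O(e^{-c\Lambda^2})$. Since $\mathcal E(t)\le Ct$, we may assume $t\ge e^{-\Lambda^2/30}$. Divide $[0,t]$ into cells of equal length $\eta$, within a factor of two of $e^{-\Lambda^2/10}$. The sums and integrals in Steps 2–5 begin at the first grid point beyond $\sqrt\eta$.

*Step 1: a good event.* Consider the Gaussian variables $U=Z_r$, $Z_r-Z_0$, $D_r$ and $R(r,v)$, for both solutions. Apply a union bound at grid points and the oscillation bound within cells. There is an event $\mathcal A$, independent of $z$ and of probability $1-O(\eta^3)$, on which all of them satisfy

$$|U[\zeta]|\le C\Lambda\|U\|+\eta^{1/3}\qquad\text{for }|\zeta|\le C\Lambda. \tag{16}$$

We also require $|P_r[\zeta]|\le C\Lambda\|P_r\|$ at grid points, where
$$P_r=E[Z_{r+\eta}-Z_r\mid\mathcal F_r],\qquad \|P_r\|\le C\eta\Lambda/w(r).$$
All variables below have bounded moments, and there are $O(1/\eta)$ cells. By Cauchy–Schwarz, the contributions from outside $\mathcal A$ are negligible.

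Lemma 6.1 gives $\|D_r\|\le Cw(r)\mathcal E(t)^{1/4}\le Cw(r)\Lambda^{-3}$. Thus on $\mathcal A$, for $r\ge\sqrt\eta$,

$$|a_r|+|\tilde a_r|\le C(1+\Lambda\sqrt r),\qquad |\delta_r|\le Cw(r),\qquad Y_r[\zeta]\ge cw(r)\ \text{ on }J_r. \tag{17}$$

The second bound follows by comparing the roots of $Y[\zeta]=h$ and $\tilde Y[\zeta]=\tilde h$ at each earlier time. The third follows from (13). On the support of $da+d\tilde a$, we also have $Y_r[\zeta]\le Cw(r)$ on $J_r$.

*Step 2: the energy.* Put
$$\pi_r(\zeta)=Y_r[\zeta]p(\zeta),\qquad \gamma_r=\varphi_r\delta_r\int_{\tilde a_r}^{a_r}\pi_r.$$
The initial expectation of $\gamma$ is negligible. By (17), $E\gamma_t\ge cw(t)\Gamma(t)$ up to a negligible term.

Across each cell, first advance $\varphi$ and $Y$ with the thresholds fixed, and then advance the thresholds. In the first stage, conditioning on $\mathcal F_r$ replaces the increment of $\varphi Y[\zeta]$ by
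$$(\varphi_{r+\eta}-\varphi_r)Y_r[\zeta]+\varphi_{r+\eta}P_r[\zeta].$$
Since $|\varphi_{r+\eta}-\varphi_r|\le\|P_r\|$, this is $O(\eta\Lambda^2/w)$ on $\mathcal A$. The first stages therefore contribute at most $C\Lambda^2\mathcal I(t)$.

In the second stage we may evaluate $\varphi$ and $Y$ at the running time instead of at the end of the cell. The total error is negligible because the thresholds are monotone. Differentiating with respect to them gives
$$2\varphi\delta\,\big(\pi(a)\,da-\pi(\tilde a)\,d\tilde a\big)+\varphi\Big(\int_{\tilde a}^a(\pi-\pi(a))\Big)da+\varphi\Big(\int_{\tilde a}^a(\pi(\tilde a)-\pi)\Big)d\tilde a.$$
By (13), $\varphi\delta\le h-\tilde h-D[\tilde a]$ on the support of $da$, and the reverse inequality holds on the support of $d\tilde a$. Put $d\mu=hp(a)\,da$ and $d\tilde\mu=\tilde hp(\tilde a)\,d\tilde a$. The last display is then at most

$$2(h-\tilde h)(d\mu-d\tilde\mu)-2\big(D[a]\,d\mu-D[\tilde a]\,d\tilde\mu\big)+e\,da+\tilde e\,d\tilde a, \tag{18}$$

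where
$$\begin{aligned}
e&=\varphi\int_{\tilde a}^a(\pi-\pi(a))+2(\varphi-\tilde\varphi)\,\delta\,h\,p(a),\\
\tilde e&=\varphi\int_{\tilde a}^a(\pi(\tilde a)-\pi)-2\varphi\,\delta\,D[\tilde a]\,p(\tilde a).
\end{aligned}$$

*Step 3: the boundary term.* By (9) and (13), the first term in (18) has expectation
$$\frac{h-\tilde h}\kappa\Big(\frac{1-m}h-\frac{1-\tilde m}{\tilde h}\Big)dr.$$
Since $h$ and $\tilde h$ are comparable, completing the square in $h-\tilde h$ bounds this by $C(m-\tilde m)^2dr$. Its integral is at most $C\mathcal I(t)$.

*Step 4: the feedback term.* Let $\Delta$ denote the increment across a cell. Integration against $p(a)\,da$ is expectation over $z$ at the time of exit from $S$. Up to a negligible error, the expected integral of the second term in (18) is therefore $2\sum_rE[D_rN_r]$, where
$$N_r=Y_{r+\eta}\Delta1_S-\tilde Y_{r+\eta}\Delta1_{\tilde S}.$$
Now
$$\Delta(Y1_S-\tilde Y1_{\tilde S})=N_r+1_{S_r}\Delta D+(1_{S_r}-1_{\tilde S_r})\Delta\tilde Y.$$
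Also, $D_r$ is orthogonal to $\Delta(M-\tilde M)$. Hence (12) gives
$$E[D_rN_r]=Q_r(D_r,\Delta D)-E[D_r\tilde P_r(1_{S_r}-1_{\tilde S_r})],$$
where $Q_r(U,V)=E[UV(\frac1{2\kappa}-1_{S_r})]$.

By (12), $Q_r$ is positive semidefinite on the Gaussian space. It increases with $r$ because deleted variables never return. Therefore
$$2Q_r(D_r,\Delta D)\le Q_{r+\eta}(D_{r+\eta},D_{r+\eta})-Q_r(D_r,D_r).$$
These terms telescope to at most $\|D_t\|^2/(2\kappa)$, which is $o(\mathcal E(t))$. By (14), each remaining term is at most $C\|D_r\|\|\tilde P_r\|\sqrt{\Gamma(r)}$. Their sum is at most $C\Lambda\mathcal I(t)$.

*Step 5: the remainders.* For a small constant $c_0$, the second terms of $e$ and $\tilde e$ are respectively at most
$$(c_0\delta^2+C\|D\|^2)\,p(a),\qquad (c_0\delta^2+CD[\tilde a]^2)\,p(\tilde a).$$
By (13) and (16), the parts involving $D$ contribute at most $C\Lambda^2\mathcal I(t)$ plus a negligible term. It remains to treat
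$$e_0=\varphi\int_{\tilde a}^a(\pi-\pi(a))+c_0\delta^2p(a)$$
and its counterpart for $\tilde e$, which is handled identically. Work on $\mathcal A$ and on the support of $da+d\tilde a$. We have $\pi'=p\,(\varphi-\zeta Y[\zeta])$. Put $t_*=\Lambda^{-5/4}$.

For $r\le t_*$, (17) gives $|\zeta|w(r)\le C\Lambda^{-1/24}$ on $J_r$. There $\pi'\ge\varphi p/2$, and $p$ varies by a bounded factor. The integral in $e_0$ is then at most $-c\delta^2p(a)$, so $e_0\le0$.

For $r\ge t_*$ we have $\Lambda w\ge1$. On $J_r$, both $-\pi'$ and $|\delta p'|$ are at most $C\Lambda wp$. Hence $e_0\le C\Lambda wg$.

What remains, if $t>t_*$, is thus at most

$$C\Lambda\,E\Big[1_{\mathcal A}\int_{t_*}^twg\,d(a+\tilde a)\Big]. \tag{19}$$

*Step 6: escape from the boundary.* We convert (19) into an ordinary time integral. Let $\alpha=\eta^{1/4}$ and $\vartheta_0=t_*$. Let $\vartheta_{i+1}$ be the first time after $\vartheta_i$ at which $a+\tilde a$ has risen by $\alpha$. For $\vartheta_i\le t$, put
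$$\tau_i=\frac{c_1w(\vartheta_i)^2}{\Lambda^2\log\Lambda},\qquad \chi_i(v)=\frac{\sqrt v}{\log^2(1/v)}+\frac{C\Lambda\sqrt v\,\omega(v)}{w(\vartheta_i)}.$$
Then $\tau_i\le\vartheta_i^{3/2}$. If $c_1$ is small, we also have $\int_0^{\tau_i}v^{-1/2}\,d\chi_i(v)\le\frac12$. For a small constant $c_2$, Lemma B.1 shows that the event
$$A_i=\{B_{\vartheta_i+v}-B_{\vartheta_i}>\chi_i(v)-c_2\alpha\ \text{ for all }v\le\tau_i\}$$
has probability at least $c\alpha/\sqrt{\tau_i}$ given $\mathcal F_{\vartheta_i}$.

On $A_i\cap\mathcal A$, equations (11), (13), (16) and Theorem 5.1 give
$$Y_{\vartheta_i+v}[a_{\vartheta_i}]\ge h(\vartheta_i+v)-2c_2\alpha\qquad\text{for }v\le\min(\tau_i,t-\vartheta_i),$$
and likewise for the second solution. Each threshold then rises by less than $\alpha/3$ in this period, so $\vartheta_{i+1}$ does not occur in it.

On $\mathcal A$, $g$ changes by at most $C\alpha$ between consecutive stopping times, and $w$ changes by a bounded factor unless the gap exceeds $\vartheta_i$. There are $O(\log\Lambda)$ such long gaps, and each contributes $O(\alpha)$ to the integral. Up to a negligible error, the expectation in (19) is therefore at most
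$$CE\sum_i\alpha\,w(\vartheta_i)g_{\vartheta_i}\le CE\sum_i\sqrt{\tau_i}\,w(\vartheta_i)g_{\vartheta_i}1_{A_i}.$$
On $\mathcal A$, the intervals $[\vartheta_i,\vartheta_i+\tau_i]$ counted on the right are disjoint, and at most one extends beyond $t$. Since $w(\vartheta_i)/\sqrt{\tau_i}=\Lambda\sqrt{\log\Lambda}/\sqrt{c_1}$, the quantity (19) is at most
$$C\Lambda^2\sqrt{\log\Lambda}\int_0^t\Gamma+\frac{Cw(t)\Gamma(t)}{\sqrt{\log\Lambda}}$$
plus a negligible term.

Collecting the steps bounds $w(t)\Gamma(t)$ by the right side of (15) plus an arbitrarily small multiple of $\mathcal E(t)$. The same bound holds at every earlier time. Taking the maximum proves (15). □

### 6.3 Proof of Theorem 3.1

Apply Lemma 6.2 with $\Lambda^2=C_0\log(1/\mathcal E(t))$. Choose $C_0$ so large that the last term of (15) is at most $\mathcal E(t)/2$. Since $\mathcal I\le\mathcal E$ near $t_0$, we obtain
$$\mathcal I'\le Cw^{-2}\,\mathcal I\,\log(1/\mathcal I)\sqrt{\log\log(1/\mathcal I)}.$$
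So $\sqrt{\log\log(1/\mathcal I)}$ has an integrable derivative to the right of $t_0$. But it tends to infinity as $t\downarrow t_0$, a contradiction.

Thus $\mathcal E\equiv0$. It follows that $m=\tilde m$, that $D=0$ by (12), and that $h=\tilde h$ by (9). The clocks agree as well. Since $\bar u$ was arbitrary, the elimination law is unique.

Return to the clock $u$ and the original $G$. Theorem 4.1 now gives convergence in probability of $K_n$ and $\nu_n$. The limit of RSS follows from Lemma 4.2, the identity $|Y_T|=h(T)$, and $\mathrm{RSS}(0)/n\to\sigma^2(1-\kappa)$. The in-sample limit follows from
$$\|X(\hat\beta-\beta^*)\|^2=\mathrm{RSS}-\|\epsilon\|^2+2\sum_j\xi_j(x_j-b_j).$$
By (6), convergence is uniform on $[0,\bar u]$.

For $u\ge\bar u$, nesting gives
$$\|\hat\beta(u)\|^2\le C\|\hat\beta(\bar u)\|^2\to C\kappa E[Y_{\bar u}^2;T>\bar u].$$
The eigenvalue bounds of Section 4.1 bound both this $C$ and $K(\bar u,\bar u)$ independently of $\bar u$. The right side therefore vanishes as $\bar u\uparrow1$. This gives uniformity on $[0,1)$ and the extension to $1$. □

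## 7 Competition bias in the limit

The $C_p$ estimate of in-sample loss converges to $\rho-\sigma^2+2\sigma^2m$. The generalized cross-validation estimate of the prediction error $K(u,u)$ converges to $\rho/(1-m)^2$. Both are too small.

**Theorem 7.1** *Under (C1)–(C3), for every $u\in(0,1)$,*
$$\kappa E[\xi x_u]>\sigma^2m(u),\qquad K(u,u)>\frac{\rho(u)}{(1-m(u))^2}.$$
*If $G$ is concentrated at zero, the limiting residual mean square $\rho(u)/(1-m(u))$ is strictly below $\sigma^2$.*

*Proof.* The first claim is Lemma 5.3 with $U=\xi$. Taking $U=M_u$ and using $Z_u=M_u+\kappa\Pi x_u$ gives $E[M_uZ_u]>\rho/(1-m)$. Cauchy–Schwarz then gives the second claim. When $b=0$, the proof of Lemma 5.2 shows that $E[M_uZ_u]=\sigma^2$. □

We can also describe the orthogonal decomposition on which pace regression operates. Let $d_i$ be the part of the fitted vector removed at step $i$. These vectors are orthogonal, and $\widehat A_i=\|d_i\|^2/\sigma^2$ are the dimensional absolute distances of Wang and Witten (1999). Put
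$$A(u)=(1-m(u))h(u)^2/\sigma^2,\qquad \theta(u)=\rho(u)-\sigma^2+\kappa E[\xi x_u].$$

**Theorem 7.2** *Under (C1)–(C3), the empirical distribution of the $\widehat A_i$ converges weakly, in probability, to the law of $A(T)$, where $T$ is uniform on $(0,1)$. For every fixed bounded continuous function $\psi$,*
$$\frac1n\Big\|\sum_i\psi(\widehat A_i)d_i-X\beta^*\Big\|^2\to\kappa Eb^2+\int_0^1\psi(A)^2\,d\rho-2\int_0^1\psi(A)\,d\theta$$
*in probability.*

*Proof.* Lemma 4.2 and the convergence of $\nu_n$ show that $\widehat A_i-A(i/k)=o_P(1)$ for all but $o_P(k)$ indices. This gives the first claim.

Expand the square. The masses $\|d_i\|^2/n$, placed at $i/k$, have cumulative sums tending to $\rho-\rho(0)$. The masses $\langle X\beta^*,d_i\rangle/n$ have cumulative sums $\langle X\beta^*,y-X\hat\beta(u)\rangle/n$, which tend to $\theta(u)$.

By orthogonality, the absolute masses of the second kind over any index set sum to at most $O_P(1)$ times the square root of the mass of the first kind. That mass is small for $o(k)$ indices below $k\bar u$. It is also small for all indices above $k\bar u$ when $\bar u$ is near one. Both sums therefore converge to the stated integrals. □

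## 8 Discussion

### 8.1 x-fixed *vs.* x-random loss

The two losses play different roles in the limit. The x-random loss determines the variance of the noise in every surviving coefficient, so it drives the later deletions. The x-fixed loss depends on $\kappa E[\xi x_u]/\sigma^2$, the effective degrees of freedom per observation. The excess of this quantity over $m(u)$ is the cost of the search.

### 8.2 Scope

The result is asymptotic, and we give neither a rate of convergence nor a closed form for $(K,h)$. Lemma 4.1 uses both the independence and the normality of the columns, so other designs are not covered. Section 6 uses the fact that deletion is permanent, so procedures that allow re-entry are not covered either. Theorem 7.2 concerns a fixed continuous adjustment and does not analyze the estimation of that adjustment from the data.

## 9 Conclusions

On independent Gaussian designs with $k/n\to\kappa<1$ and coefficients on the scale of their standard errors, backward elimination has a unique deterministic limit. The limit depends only on $\kappa$, $\sigma^2$ and the distribution of the true coefficients. In this setting, that distribution does determine the performance of the procedure, as Wang and Witten proposed, even though the order of the variables is chosen from the data. Equations (2) and (3) describe the dependence.

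## References

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl., 25*, 362–366.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory, 58*, 1997–2017.

Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society.

Caffarelli, L., Petrosyan, A. and Shahgholian, H. (2004). Regularity of a free boundary in parabolic potential theory. *J. Amer. Math. Soc., 17*, 827–869.

Celentano, M., Cheng, C. and Montanari, A. (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

Chen, X., Cheng, L., Chadam, J. and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab., 21*, 1663–1693.

Couvreur, C. and Bresler, Y. (2000). On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl., 21*, 797–808.

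Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math., 31*, 377–403.

Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab., 26*, 3154–3177.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci., 110*, 14557–14562.

Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process., 60*, 1010–1021.

Gerbelot, C., Troiani, E., Mignacco, F., Krzakala, F. and Zdeborová, L. (2024). Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci., 6*, 400–427.

Joseph, A. (2013). Variable selection in high dimensions with random designs and orthogonal matching pursuit. *J. Mach. Learn. Res., 14*, 1771–1800.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics, 15*, 661–675.

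Mielke, A. and Theil, F. (2004). On rate-independent hysteresis models. *NoDEA, 11*, 151–189.

Miller, A. J. (1990). *Subset Selection in Regression.* Chapman & Hall.

Novikov, A. A. (1981). On estimates and the asymptotic behavior of nonexit probabilities of a Wiener process to a moving boundary. *Math. USSR Sbornik, 38*, 495–505.

Su, W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika, 105*, 517–527.

Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J., 9*, 163–177.

Tian, S., Hurvich, C. M. and Simonoff, J. S. (2019). On the use of information criteria for subset selection in least squares regression. arXiv:1911.10191.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica, 25*, 1265–1296.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

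Wang, Y. and Witten, I. H. (1999). Pace regression. Working Paper 99/12, Department of Computer Science, University of Waikato.

## A Proof of Theorem 5.1

### A.1 The mass near the boundary

For a fixed value $|b|\le b_{\max}$, define
$$F_b(t,y)=P\big(b+Z_r>h(r)\text{ for all }r\le t,\ b+Z_t\le y\big),$$
$$W(t,y)=P(T>t,\ |Y_t|\le y)=2\int F_b(t,y)\,dG(b).$$
The function $F_b(t,\cdot)$ is log-concave, because its defining constraints are jointly convex in $(Z,y)$. The function $W(t,\cdot)$ is $C$-Lipschitz and vanishes for $y\le h(t)$. Changing $b$ amounts to a bounded shift of $\xi$, so Hölder's inequality gives

$$F_b\le CW^{0.999}. \tag{20}$$

**Lemma A.1** *For small $x>0$, uniformly in $b$ and $t$,*
$$F_b(t,h(t)+x)\ge\exp(-C\log^8(1/x)).$$
*If $\omega(t)\le cx$, the left side is at least $cx$.*

*Proof.* Consider the symmetric event
$$E_0=\{|Z_r-Z_t|\le C\omega(t-r)\text{ for all }r\le t,\ \ |Z_t|\le x/4\}.$$
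The oscillation bound on dyadic intervals, together with the independent summand $\xi$, gives $P(E_0)\ge cx$.

Suppose a Gaussian variable $U$ has $\psi(r)=E[UZ_r]$ satisfying

$$\psi(r)-\psi(t)\ge C_1\omega(t-r)-x/8\qquad(r\le t), \tag{21}$$

with $C_1$ large. Add to $U$ a multiple of $\xi$, of size $O(1+\|U\|)$, to arrange $\psi(t)=h(t)-b+x/2$. By (9), every path in $E_0+\psi$ is counted by $F_b(t,h(t)+x)$. That probability is therefore at least $cx\,e^{-C\|U\|^2}$.

If $\omega(t)\le cx$, take $U=0$. Otherwise put $L=\log(1/x)$ and $d_0=\min(t,L^{-4})$, and take
$$U=-L^3\sum_d\frac{B_t-B_{t-d}}{\sqrt d},$$
summing over $d=2^{-i}d_0\in[x^3,d_0]$. Then $\|U\|\le CL^4$.

For $t-r\ge x^3$, (11) gives
$$E[(Z_t-Z_r)(B_t-B_{t-d})]=\min(d,t-r)\big(1+O(d^{1/6}\sqrt L)\big)\ge\tfrac12\min(d,t-r).$$
Thus $\psi(r)-\psi(t)\ge cL^3\sqrt{\min(d_0,t-r)}\ge cL\sqrt{t-r}$, which implies (21). For $t-r<x^3$, (21) follows from $|\psi(r)-\psi(t)|\le CL^4x^{3/2}$. □

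### A.2 An approximate heat equation

Fix $t$ and a small $s\le t^{3/2}$. Write $\ell=\log(1/s)$ and $w=w(t)$, so that $w\ge s^{2/9}$. We use time steps $\eta$ within a factor of two of $e^{-\ell^9}$. Let $\mathsf P_v$ denote convolution in $y$ with $N(0,v)$, and put $q_r=P(r<T\le r+\eta)$.

If $d\ge c\eta\ell^{10}/w(r+\eta)$, then (11) gives $P(|R(r,\eta)|>d)\le\eta^5$. It follows that

$$\begin{aligned}
W(r+\eta,y)&\ge\mathsf P_\eta W(r,y-d)-q_r-\eta^5,\\
W(r+\eta,y)&\le\mathsf P_\eta W(r,y+d)-q_r1\{y\ge h(r+\eta)+\eta^{1/3}\}+2\eta^5.
\end{aligned}\tag{22}$$

To see this, follow $\operatorname{sign}(Y_r)Y$ across the step and subtract the paths deleted during it. By (9) and the oscillation bound, those paths finish below $h(r+\eta)+\eta^{1/3}$, apart from an event of probability at most $\eta^5$.

In particular, each step differs from heat flow by at most $C\ell^{10}\int_r^{r+\eta}v^{-2/3}dv$ in supremum norm. The operator $\mathsf P_{v+\varrho}-\mathsf P_v$ has norm at most $C\min(1,\varrho/v)$. Applied to the Lipschitz function $W(0,\cdot)$, it has size at most $C\varrho/\sqrt v$. Propagating the errors of all steps from time zero therefore gives

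$$|W(r+\varrho,y)-W(r,y)|\le C\varrho\,\ell^{11}/w^2\qquad(t/2\le r\le t,\ \ s\le\varrho\le t). \tag{23}$$

### A.3 Comparison with a shifted solution

Put
$$\tau=\frac{w\sqrt s}{\ell^{14}},\qquad \lambda=\frac{s\ell^{12}}\tau,\qquad x=\frac w{\ell^{30}},\qquad V=\frac{\ell^{10}}w,\qquad r_0=t-\tau,\qquad y_*=h(t)+s.$$
For small $s$ we have $s\le\tau\le t/2$ and $\lambda\le1$. Both $\lambda x$ and $V\tau$ equal $\sqrt s/\ell^4$, which is at most $\sqrt\tau$.

We first show that

$$(1+\lambda)W(r_0,y)\le W(r_0,y+2\lambda x)\qquad\text{for }y\le y_*+\ell^{10}\sqrt\tau. \tag{24}$$

For such $y$, (23) and $W(t,h(t))=0$ give
$$W(r_0,y+2\lambda x)\le C\ell^{11}(\sqrt\tau+\tau/w^2)\le ws^{1/19}.$$
By (20), $F_b(r_0,y+2\lambda x)\le ws^{1/20}$ for every $b$.

On the other hand, $F_b(r_0,h(r_0)+x)\ge2ws^{1/20}$. If $\omega(r_0)\le cx$, this follows from the second bound in Lemma A.1. Otherwise $w\ge\ell^{-C}$, and the first bound gives the sufficient estimate $\exp(-C(\log\ell)^8)$.

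So for $y>h(r_0)$, the function $F_b(r_0,\cdot)$ doubles within distance $x$ to the right of $y+2\lambda x$. By log-concavity, its logarithm rises by at least $2\lambda\log2$ between $y$ and $y+2\lambda x$. This proves (24), which is trivial for $y\le h(r_0)$.

By (9), $f(r+s)\le(1+\lambda/2)f(r)$ on $[r_0,t]$, since $\omega(s)/w$ and $s/w^2$ are both $o(\lambda)$. Hence $(1+\lambda)q_r-q_{r+s}\ge\mu\eta$, where $\mu=c\lambda/w^2$. Define
$$H(r,y)=(1+\lambda)W(r,y)-W\big(r+s,\ y+2\lambda x+2V(r-r_0)\big)-\mu(t-r).$$
Since $\mu\tau=cs\ell^{12}/w^2$, equations (23) and (24) give $H(r_0,y)\le0$ for $y\le y_*+\ell^{10}\sqrt\tau$. Everywhere, $H\le2$.

Apply (22) with $d=V\eta$. When $y<h(r+\eta)+\eta^{1/3}$, use instead $W(r+\eta,y)\le C\eta^{1/3}$. The result is
$$H(r+\eta,y)\le\max\big\{C\eta^{1/3},\ \mathsf P_\eta H(r,y+V\eta)+C\eta^5\big\}.$$
Iterating from $r_0$ to $t$ gives
$$H(t,y_*)\le C\eta^{1/3}+2P\big(N(0,\tau)>\ell^{10}\sqrt\tau-V\tau\big)\le C\eta^{1/3}.$$
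By Lemma A.1, $W(t,y_*)\ge e^{-C\ell^8}$, which is much larger. Thus $W(t+s,\,y_*+4\sqrt s/\ell^4)>0$, and
$$h(t+s)\le h(t)+s+4\sqrt s/\ell^4\le h(t)+\sqrt s/\ell^2.\qquad\square$$

## B Escape from a moving boundary

Estimates of the following kind go back to Novikov (1981). We include a proof of the uniform version used in Section 6.

**Lemma B.1** *Let $\chi$ be continuous and nondecreasing, with $\chi(0)=0$ and $\int_0^\tau v^{-1/2}\,d\chi(v)\le\frac12$. If $0<x\le\sqrt\tau$, then*
$$P\big(x+B_v>\chi(v)\text{ for all }v\le\tau\big)\ge\frac x{12\sqrt\tau}.$$

*Proof.* Let $\vartheta$ be the first time that $x+B$ meets $\chi$. The reflection principle gives $P(\vartheta>v)\le x/\sqrt v$. Hence $E[\chi(\vartheta);\vartheta\le\tau]\le x/2$, and optional stopping gives $E[x+B_\tau;\vartheta>\tau]\ge x/2$. Also,
$$E[(x+B_\tau)^2;\vartheta>\tau]\le x^2+E[\vartheta\wedge\tau]\le3x\sqrt\tau.$$
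The Cauchy–Schwarz inequality completes the proof. □
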